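# THE TWIN AUDIT: A ZERO–ONE LAW AND A NOISE THRESHOLD FOR CATCHING HIDDEN-TEST LEAKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy graded on hidden tests may learn about them from logged verifier feedback, which is allowed, or from an unlogged path, which is not. The ceiling of the verifier-bit ledger separates the two only when the gain exceeds everything the feedback could have bought. We determine when an efficient auditor can do better. For exact feedback we prove a zero–one law. If every message is a conjunction of facts about individual tests, a polynomial-time audit measures the worth of any leak. If messages can be ambiguous about which test failed, as all-pass verdicts and pass rates are, the policy can run arbitrary circuits inside the hidden suite, and large leaks are undetectable under learning with errors. Gaussian noise restores auditability at a threshold that we locate up to a constant factor. With $n$ tests and $T$ rounds of pass counts, variance $4T\ln(2n)$ permits an efficient two-sided audit that resolves a single test. For every $\eta\in(0,1)$ and $n^\eta\le T\le n$, variance below $\eta T\ln n/1400$ permits an undetectable leak worth $n^{-\eta}\sqrt{nT}$ tests, nearly the most that the feedback could explain. In the auditable cases, the same sampler yields a harness that stays valid even if the whole suite is exposed after every round.

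## 1 INTRODUCTION

In verifier-in-the-loop evaluation, the tests that score a policy also generate its feedback. Some adaptation to those tests is therefore legitimate. An operator who sees a high score wants to know how much of it the log accounts for.

The verifier-bit ledger (Anonymous, 2027) answers with a ceiling. It meters the feedback and raises an alarm when the gain is larger than any policy could have obtained from that many bits. Smaller leaks go unnoticed, and the test can never clear a deployment. For first-failure feedback, the same paper does much better with a residual audit that conditions on what was disclosed and catches an exploit of one test. This leaves a basic question: for which feedback does such an audit exist?

With unlimited computation it always exists. The auditor draws a *twin*, a second suite from the posterior given the log, and scores the output on both suites. The expected difference is the *worth* of the leak. The obstacle is computational. The policy chooses the candidates, so it also chooses the inference problem that the auditor must solve.

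We show that two things make this problem tractable: attribution of failures to individual tests (Theorem 1) and enough Gaussian noise (Theorem 2). Without them, ordinary feedback lets an honest policy extract information in encrypted form. A leaking policy can then imitate it while extracting almost nothing (Theorems 1 and 3). The table summarizes the results for $n^{\Omega(1)}\le T\le n$.

| Feedback | Smallest leak that an efficient audit can always catch |
|---|---|
| First failing test, or list of failures | any inverse polynomial |
| All-pass verdict | $T\,n^{\pm o(1)}$ tests |
| Pass count, noise variance $o(T\log n)$ | $\sqrt{nT}\,n^{\pm o(1)}$ tests |
| Pass count, noise variance $\ge 4T\ln(2n)$ | any inverse polynomial |

The lower bounds assume learning with errors (LWE), and the upper bounds are unconditional. The number of feedback bits does not decide auditability: one-bit verdicts can conceal leaks that complete failure reports cannot.

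## 2 RELATED WORK

**Leakage audits.** The problem and deployment model come from Anonymous (2027), and the easy half of Theorem 1 is the natural extension of its residual audit. Feng & Stiller (2026) study the complexity of checking leakage witnesses and certifying non-leakage. Adaptive data analysis bounds the overfitting that logged feedback causes (Dwork et al., 2015; Blum & Hardt, 2015; Russo & Zou, 2016; Allouah & Duchi, 2026). Our task is to subtract that overfitting and measure what remains.

**Conditional resampling.** Comparison with a conditionally drawn copy is the principle of Besag & Clifford (1989) and Candès et al. (2018). Barber & Janson (2022) condition on a deliberately perturbed statistic, and Ju et al. (2022) resample privatized databases one record at a time. We need a mixing bound for a chain of the latter kind. Known criteria for Ising models cover small spectral width (Eldan et al., 2022), one negative outlier (Mikulincer & Sohn, 2025), and a spectral condition on the entrywise hyperbolic tangent of the interactions (Guo et al., 2026). Appendix A proves the version needed here, with arbitrary rank and arbitrary test spaces.

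**Cryptography.** Undetectable backdoors (Goldwasser et al., 2022) and covert learning (Canetti & Karchmer, 2021) are close in spirit to our lower bounds. We use the encryption scheme of Regev (2009), its lossy mode (Peikert et al., 2008), and the idea of private information retrieval (Kushilevitz & Ostrovsky, 1997). The zero–one law resembles the completeness theorem of Kilian (1991). Extracting a secret bit from an unattributed message goes back to Alpern & Schneider (1983).

## 3 SETUP: LOG, TWIN, AND WORTH

We fix the task, including anything the policy may legitimately know about its solution. The hidden suite $y^\star=(y_1^\star,\dots,y_n^\star)$, $n\ge2$, consists of independent tests $y_i^\star\sim\mu_i$ from a finite set. The policy has an independent seed $U$. In round $t\le T$ it submits $z_t=a_t(b_{1:t-1};U)$ and receives $b_t\sim\pi(\cdot\mid z_t,y^\star)$. The *log* is $\ell=(z_{1:T},b_{1:T})$.

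The final output is $\hat y=a_{\rm out}(\ell,U,y^\star)$. Its last argument models an arbitrary unlogged path, and a deployment is *honest* if that argument is ignored. Success is $S=\mathbb E f(\hat y,y^\star)$ with $f\in[0,1]$. The null $\mathbf H_0$ says that $\hat y$ and $y^\star$ are independent given $\ell$.

By Bayes' rule, the law of $y^\star$ given $(\ell,U)$ is
$$\nu_\ell(y)\ \propto\ \prod_i\mu_i(y_i)\prod_t\pi(b_t\mid z_t,y).$$
This law depends on neither the seed nor the policy. In particular, honest deployments satisfy $\mathbf H_0$.

**Definition 1 (Twin and worth).** A *twin* is a fresh draw $\tilde y\sim\nu_\ell$. The *worth* of the leak is $\Delta:=S-q_{\rm twin}$, where $q_{\rm twin}:=\mathbb E f(\hat y,\tilde y)$. We also say that the leak is worth $n\Delta$ tests.

Since $y^\star$ and $\tilde y$ are exchangeable given $(\ell,U)$, we have $q_{\rm twin}=\mathbb E f(a_{\rm out}(\ell,U,\tilde y),y^\star)$. Thus $\Delta$ is what the deployment would lose if it had to simulate its unlogged path from the log.

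An *audit* sees $N$ independent episodes $(\ell,y^\star,\hat y)$. It knows the verifier and can draw tests and run candidates, but it sees neither the seed nor the policy's code. It is *sound* at level $\delta$ if it rejects every honest deployment with probability at most $\delta$.

**Definition 2 (Undetectable leak).** A polynomial-time deployment has an *undetectable leak* if polynomial-size circuits can distinguish its episodes from those of some honest polynomial-time deployment only with negligible, that is $n^{-\omega(1)}$, advantage.

By a hybrid argument, a sound polynomial-time audit rejects such a deployment with probability at most $\delta+n^{-\omega(1)}$. Our constructions use standard decisional LWE with a polynomial modulus (Regev, 2009), and their bounds hold for all large $n$.

**Assumption (LWE).** For every constant $\alpha>0$ and $r=\lceil n^\alpha\rceil$, there are a modulus $20n^2\le q\le n^{O(1)}$ and an efficiently samplable law $\chi$ on integers of magnitude at most $q/(20n^2)$ with the following property. For uniform $\bar A\in\mathbb Z_q^{r\times n}$, uniform $s\in\mathbb Z_q^r$ and $e\sim\chi^n$, the matrix $A$ obtained by appending the row $s^\top\bar A+e^\top$ to $\bar A$ is computationally indistinguishable from uniform.

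We call $A$, or any fixed subset of its columns, an *LWE matrix*. Its owner knows a vector $(-s,1)$ with $(-s,1)^\top A=e^\top$.

## 4 AN AUDIT FROM TWINS

This section reduces auditing to sampling, and records what can be caught without a sampler.

**Definition 3 (Twin sampler).** A *twin sampler with error $\xi$* is a family of Markov kernels $K_\ell$ preserving $\nu_\ell$ such that $\mathbb E\,\mathrm{TV}(K_\ell(y^\star,\cdot),\nu_\ell)\le\xi$ for every policy with at most $T$ rounds.

**Proposition 1 (Two-sided audit).** *In each episode draw $y'\sim K_\ell(y^\star,\cdot)$, and let $\widehat\Delta$ be the average of $f(\hat y,y^\star)-f(\hat y,y')$.*

(a) *Under $\mathbf H_0$, $\Pr\big(\widehat\Delta>\sqrt{2\ln(1/\delta)/N}\big)\le\delta$.*

(b) *For every deployment, $|\widehat\Delta-\Delta|\le\xi+\sqrt{2\ln(2/\delta)/N}$ with probability at least $1-\delta$.*

*Proof.* Under $\mathbf H_0$, both $y^\star$ and $y'$ have law $\nu_\ell$ given $(\ell,\hat y)$, so each summand has mean zero. In general its mean is within $\xi$ of $\Delta$. Apply Hoeffding's inequality. □

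Part (b) can clear a deployment: it certifies that unlogged information adds little to the score. A sampler also neutralizes leaks that steer intermediate candidates, much as key refreshing does in cryptography (Dodis et al., 2010).

**Proposition 2 (Refreshed harness).** *Suppose the harness redraws the suite with the twin sampler after each candidate or final output is committed, and before grading it. Consider the joint law of the log, the output and the final suite.*

(a) *For an honest policy, this law is the same as with a fixed suite.*

(b) *For a policy shown the whole suite initially and after every round, it is within $(T+1)\xi$ in total variation of the law produced by some honest policy.*

*Proof.* Write $\ell_t$ for the log after round $t$ and $y^{(t)}$ for the suite then in use. Part (a) follows by induction, because each redraw preserves the conditional law $\nu_{\ell_t}$ of the suite given the policy's view.

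For (b), first replace the redraws by exact independent draws $y^{(t)}\sim\nu_{\ell_{t-1}}$. Given the past, $z_t$ and $b_t$, the exposed suite $y^{(t)}$ has law $\nu_{\ell_t}$. An honest policy facing a fixed suite can therefore reproduce this process by running the given policy and showing it a draw from $\nu_{\ell_t}$ after round $t$. In the idealized process, $(\ell_t,y^{(t)})$ is distributed as the log and suite of that honest policy. Hence each of the $T+1$ actual redraws can be coupled to the exact one with failure probability at most $\xi$. □

Without a sampler, one can compare with $q_{\rm fresh}:=\mathbb E f(\hat y,y')$ for an independent suite $y'$. This is the ledger's ceiling test, adapted to independent tests as in Russo & Zou (2016).

**Proposition 3 (What a ceiling catches).** *Let $f$ be an average of per-test scores in $[0,1]$. Then $|q_{\rm twin}-q_{\rm fresh}|\le\kappa$, where $\kappa=\sqrt{T\ln(n+1)/(2n)}$ for exact or noisy pass counts and $\kappa=2T/n$ for all-pass verdicts. Testing whether $S-q_{\rm fresh}>\kappa$ is therefore sound and catches every worth above $2\kappa$, up to sampling error.*

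*Proof.* The gap is at most the average over $i$ of $\mathbb E\,\mathrm{TV}(\nu_{\ell,i},\mu_i)$, where $\nu_{\ell,i}$ is the $i$th marginal. For counts, apply Pinsker's inequality and $\sum_iI(y_i^\star;\ell)\le I(y^\star;\ell)\le T\ln(n+1)$.

For verdicts, add to the log the index and contents of the first failing test of each round. By convexity this can only increase the expected distances. Fix $U$ and all tests except $i$, and run the interaction as if test $i$ always passed. Let $C_i$ be the set of values of test $i$ that pass in every round of this run in which no earlier test fails. In the real run, test $i$ is disclosed exactly when $y_i^\star\notin C_i$, and otherwise its posterior is $\mu_i(\cdot\mid C_i)$. Its expected distance is thus at most twice its disclosure probability. At most $T$ tests are disclosed. □

## 5 THE ZERO–ONE LAW FOR EXACT FEEDBACK

In this section a test consists of an input and an answer. A candidate is a program that sees a test's index and input, and may answer, fail deliberately, or skip. The test's *outcome* is $0$ for a wrong answer or failure, and $1$ otherwise. The final score is the fraction of correct answers. A *format* is an efficiently computable map from outcome vectors to messages.

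**Definition 4 (Attributive and ambiguous formats).** A map on a Boolean cube is *attributive* if the preimage of each message is a subcube. A format is *$k$-ambiguous* if, for some non-attributive $h$ on $\{0,1\}^k$, the policy can choose any $k$ distinct tests and receive exactly $h$ of their outcomes.

The index of the first failure and the list of all failures are attributive. Every nonconstant function of the pass count is $2$-ambiguous. To see this, choose three consecutive counts on which it is nonconstant and force the other $n-2$ outcomes accordingly. The outcomes $01$ and $10$ then share a message that $00$ or $11$ does not.

**Theorem 1 (Zero–one law).**

(a) *If the format is attributive and each $\mu_i$ is an explicit distribution of polynomial support, there is a polynomial-time twin sampler with error zero.*

(b) *Assume LWE. Fix $k$ and $\eta\in(0,1)$, and let $n^\eta\le T\le n$. Every $k$-ambiguous format admits an undetectable leak worth at least $Tn^{-\eta}$ tests, already when tests are uniform strings of $O(\log n)$ bits.*

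The two cases exhaust all formats that depend only on the pass count. They also exhaust all formats that apply a fixed map to a bounded number of tests named by the policy.

The proof of (b) turns tests into processors. Say that a test *holds* a bit if the bit is an efficiently computable function of its input and the feedback so far. By skipping or failing, a candidate can make any held bit the test's outcome.

**Lemma 1 (Reading and comparing).** *With a $k$-ambiguous format, the policy can read any held bit in one round. For some $2\le l\le k$, it can also test in two rounds whether $l$ bits held by distinct tests are all equal. When they are equal, the messages do not depend on their common value.*

*Proof.* Since $h$ is nonconstant, it changes along some edge of the cube. Forcing the other outcomes reads a bit.

Among pairs of points that share a message but span a subcube on which $h$ is nonconstant, choose a closest pair. Its distance is some $l\ge2$. Identify the subcube with the subsets of $[l]$, so that the pair is $\varnothing,[l]$. Let $C$ be the family of subsets that receive their message. By minimality, two members of $C$ that are not complementary span a subcube contained in $C$.

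Suppose $C$ contained another complementary pair $c,\bar c$. Every singleton lies between $\varnothing$ and one of these, so it belongs to $C$. Every nonempty set lies between a singleton and $[l]$, so it also belongs to $C$. This contradicts the choice of the pair.

Now submit the $l$ bits as a point of the subcube, and then submit their complement. Both points lie in $C$ exactly when the bits are all equal. □

Let $\lambda=\lceil2^k\ln n\rceil$. Give each test a uniform input of $4\lambda+1$ bits and an independent uniform answer bit.

**Lemma 2 (Computing inside the suite).** *Take a Boolean circuit with $G=o(n)$ nodes and fan-in and fan-out at most two, whose inputs are the first input bits of distinct tests. Using $O(G)$ tests and $O(G\log n)$ rounds, an honest policy either learns the circuit's outputs or aborts. It aborts with probability $o(1)$, independently of the circuit's inputs. The feedback is conditionally independent of those inputs given the outputs.*

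*Proof.* Assign a test to each node and $l-2$ helper tests to each wire. For each wire, run $\lambda$ equality tests on previously unused bits of its two endpoints and its helpers. Each succeeds with probability $2^{1-l}$, so all fail with probability at most $n^{-2}$. Abort if this happens for any wire.

Otherwise the first success gives the endpoints a common bit, the wire's *pad*. By Lemma 1, the pads are independent and uniform given the feedback so far and the circuit's inputs.

Process the nodes in topological order. When a node holds its value, read the XOR of that value with the pad of each outgoing wire. The receiving test then holds the value too, because it holds the pad. Finally read the output nodes. Each pad is used once, so all wire messages are independent uniform bits. Only the final readings depend on the circuit's inputs. □

*Proof of Theorem 1.* (a) Each message restricts each test separately. The auditor finds the restrictions by flipping one coordinate of the true outcome vector at a time. Thus $\nu_\ell$ is a product of explicit distributions.

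(b) Set $r=\lceil n^{\eta/3}\rceil$ and $m=2(r+1)\lceil\log_2q\rceil$. For $A\in\mathbb Z_q^{(r+1)\times m}$, consider the circuit
$$(v,\rho)\in\{0,1\}\times\{0,1\}^m\ \longmapsto\ c=A\rho+(0,\dots,0,v\lfloor q/2\rfloor)^\top\pmod q .$$
It has size $r^2\,\mathrm{polylog}\,n$.

A *gadget* consists of this circuit and one target test with answer $\beta$. By answering $1$ or $0$, a candidate makes the target's outcome $\beta$ or $1-\beta$. The policy can therefore run one equality test on $\beta$, $v$ and $l-2$ fresh helper bits. On success it evaluates the circuit by Lemma 2. Call the gadget *complete* if both steps succeed, which has probability at least $2^{1-k}-o(1)$.

A gadget needs at most $n^{0.8\eta}$ tests and rounds. Run $M=\lfloor Tn^{-0.8\eta}\rfloor$ gadgets on disjoint tests with the same $A$, and force all outcomes in leftover rounds. The final output answers $\beta$ on the target of each complete gadget and $0$ elsewhere.

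The honest deployment uses an LWE matrix. It recovers $\beta$ from $(-s,1)^\top c=\langle e,\rho\rangle+\beta\lfloor q/2\rfloor$, since $|\langle e,\rho\rangle|<q/8$. The leaking deployment uses a uniform matrix and obtains $\beta$ through its unlogged path. In both, the episode is the same efficient function of $(A,y^\star)$, so the two are indistinguishable.

For uniform $A$, the maps $\rho\mapsto A\rho$ form a universal hash family. By the leftover hash lemma (Håstad et al., 1999), $(A,A\rho)$ is within $\frac12\sqrt{q^{r+1}/2^m}=o(1)$ of uniform. Gadgets are independent given $A$, so by Lemma 2 the posterior of $\beta$ in a complete gadget has expected bias $o(1)$. The output is right on the true target and right on its twin with probability $\frac12+o(1)$. All other answers are determined by the log and contribute zero. Hence $n\Delta\ge M(2^{-k}-o(1))\ge Tn^{-\eta}$. □

A message that does not say which test failed gives two tests a shared secret, and shared secrets suffice for any hidden computation. For verdicts, Proposition 3 shows that the size of the resulting leak is optimal up to a factor $O(n^\eta)$.

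## 6 THE NOISE THRESHOLD

We now let the verifier report a noisy sum,
$$b_t=\sum_i\psi_t(z_t,i,y_i^\star)+\sigma g_t .$$
Here $g_t$ is a fresh standard Gaussian vector and each $\psi_t(z,i,\cdot)$ has range of Euclidean diameter at most one. Pass counts are the scalar example, and scaled histograms of error types are another. Any text rendered from these logged sums is covered too, since the renderer can be regarded as part of the policy.

**Theorem 2 (Enough noise makes every leak measurable).** *Let $\sigma^2\ge4T\ln(2n)$ and fix $c\ge1$. If tests have at most $n^c$ bits, there is a twin sampler with error $n^{-c}$ that draws $O_c(n\log^2n)$ fresh tests and evaluates each on the logged candidates. It needs only black-box access to the test generators and to $\psi_t$.*

The sampler starts at the true suite and repeatedly tries to replace one test. Its analysis uses the following lemma, proved in Appendix A. Put $\varepsilon^2:=1/(4\ln(2n))$.

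**Lemma 3 (Entropy contraction).** *Let $\nu(y)\propto\exp\big(-\frac12\|\sum_iv_i(y_i)-b\|^2\big)\prod_i\mu_i(y_i)$, where each $v_i$ has range of diameter at most $\varepsilon$. Let $P$ resample a uniformly chosen coordinate from its conditional law under $\nu$. Then $\mathrm{KL}(\omega P\|\nu)\le(1-\frac1{8n})\,\mathrm{KL}(\omega\|\nu)$ for every law $\omega$.*

*Proof of Theorem 2.* With $v_i=(\psi_t(z_t,i,\cdot)/\sigma)_t$, the posterior has the form in Lemma 3. Let $\xi=n^{-c}$ and $J=\lceil8n\ln(2n^{c+1}/\xi^2)\rceil$. Since $\mathbb E\ln(1/\nu_\ell(y^\star))\le n^{c+1}$, the lemma and Pinsker's inequality give $\mathbb E\,\mathrm{TV}(P^J(y^\star,\cdot),\nu_\ell)\le\xi/2$.

We implement each update of coordinate $i$ by $R$ Metropolis steps. A step proposes $Y\sim\mu_i$ and accepts with probability $\min\{1,L(Y)\}$, where $L(Y)$ is the ratio of the new likelihood to the current one. This preserves $\nu_\ell$ exactly. As the chain starts in stationarity, it suffices to bound the expected error of one update at $y^\star$ by $\xi/(2J)$.

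Fix the log and the other coordinates. Let $\varrho$ be the density of the target conditional law with respect to $\mu_i$, and let $p$ be the target probability that $\varrho>\Lambda$. Between two states with $\varrho\le\Lambda$, a Metropolis step moves to $y'$ with probability at least $\mu_i(y')\varrho(y')/\Lambda$. Couple the chain with an independently started stationary copy. While both remain in this set, they can be made to meet with probability at least $(1-p)/\Lambda$ per step. The expected error is therefore at most
$$2Rp+e^{-R/(2\Lambda)},$$
a bound that is trivial if $p>\frac12$.

It remains to bound $\mathbb Ep=\Pr(\varrho(y_i^\star)>\Lambda)$. At the true suite, $\varrho(y_i^\star)=1/\mathbb E_YL(Y)$ and
$$L(Y)=\exp\big(\langle u,g\rangle-\tfrac12\|u\|^2\big),\qquad u=v_i(Y)-v_i(y_i^\star),\quad g=(g_t)_t .$$
The $t$th block of $u$ is determined before $g_t$ is drawn. Hence $\mathbb E\exp(-j\langle u,g\rangle-j^2\|u\|^2/2)=1$ for all $j$. Taking $j=\varepsilon^{-2}$ and using Jensen's inequality,
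$$\mathbb E\,\varrho(y_i^\star)^j\le\mathbb E\,L(Y)^{-j}\le e^{j(j+1)\varepsilon^2/2}\le e^j .$$
For $\Lambda=e^{c+2}$, Markov's inequality gives $\mathbb Ep\le(2n)^{-4(c+1)}$. A suitable $R=O_c(\log n)$ now completes the proof. □

The required noise is modest. With $10^4$ tests and ten rounds, $\sigma=20$ suffices. This is $0.2$ percentage points of pass rate, against a sampling standard error of up to $0.5$ points. The noise cannot be reduced by more than a constant factor.

**Theorem 3 (Less noise conceals nearly the whole ceiling).** *Assume LWE. Let $y^\star$ be uniform on $\{\pm1\}^n$ and let candidates be vectors in $\{\pm1\}^n$. Let the feedback be the number of correct answers plus $N(0,\sigma^2)$ noise, and let the score be the fraction correct. Fix $\eta\in(0,1)$. If*
$$n^\eta\le T\le n\qquad\text{and}\qquad0\le\sigma^2\le\frac{\eta}{1400}\,T\ln n,$$
*there is an undetectable leak worth at least $n^{-\eta}\sqrt{nT}$ tests.*

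At the top of this range, changing one test moves the law of the log by only $O(1/\log n)$ nats, so the policy cannot read individual bits. It can still read sums modulo an integer, because the noise is below the smoothing scale of the integer lattice (Micciancio & Regev, 2007). The proof uses these residues to create hidden integers on which exact arithmetic is possible.

*Proof.* Write $\tilde O$ to hide powers of $\log n$. "With high probability" means with probability $1-n^{-\omega(1)}$.

**Parameters.** Let $\alpha=\eta/17$ and $r=\lceil n^\alpha\rceil$, and let $d$ be the power of four in $[n^{5\alpha},4n^{5\alpha})$. Set
$$R=(r+1)\lceil\log_2q\rceil+1,\qquad D=\lceil32(R+1)\ln(n+1)\rceil,\qquad Q=2\sqrt d,$$
$$M=\lfloor Tn^{-\eta}\rfloor,\qquad m=2\lfloor n/(4MDd^2)\rfloor .$$
Then $R,D=\tilde O(n^\alpha)$ and $m/d\to\infty$.

Form $M$ *groups* of $D$ *blocks*, each block containing $m$ tests. Give each block $d$ *masks*, each containing $dm$ further tests. All these sets are disjoint and use at most $n$ tests in total. Within a group, let $X_j$ be the sum of the answers in block $j$, and let $Y_{jh}$ be the sum in its $h$th mask. These sums are even.

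**Sweeps.** Let $H$ be the largest power of two with $2dH\le T$, so $H>MD$. In a *sweep*, the policy assigns each test a sign $u_i$ and one of $H$ channels. For $H$ rounds it answers $u_i$ times the successive entries of that channel's column in a Hadamard matrix of order $H$. We have $2b_t-n=\langle z_t,y^\star\rangle+2\sigma g_t$. Inverting the matrix therefore gives each channel's sum of $u_iy_i^\star$, with independent Gaussian noise of variance $d\tau^2$, where
$$\tau^2:=\frac{4\sigma^2}{dH}\le\frac{16\sigma^2}{T},\qquad\text{so that}\qquad e^{-\pi^2\tau^2/2}\ge n^{-\alpha}.$$
Tests not mentioned below go to a spare channel with sign $+1$. Leftover rounds answer $+1$ everywhere.

**Stage one: residues.** Let $W$ be the $d\times d$ tensor power of the $4\times4$ matrix with diagonal entries $-1$ and other entries $+1$. It is a Hadamard matrix with all row and column sums equal to $\sqrt d$. Give each block and its masks one channel. In sweep $t\le d$, use sign $+1$ on the block and $W_{th}$ on mask $h$. Inverting $W$ gives
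$$O_{jh}=F_{jh}+G_{jh},\qquad F_{jh}:=Y_{jh}+X_j/\sqrt d,$$
with independent $G_{jh}\sim N(0,\tau^2)$. Since $Y_{jh}$ is even,
$$\frac1d\sum_he^{\mathrm i\pi O_{jh}}=e^{2\pi\mathrm iX_j/Q}\cdot\frac1d\sum_he^{\mathrm i\pi G_{jh}} .$$
By Hoeffding's inequality, the last average is within $\ln n/\sqrt d$ of $e^{-\pi^2\tau^2/2}$ with high probability.

Let $\rho_j\in[-Q/2,Q/2]$ be $Q/(2\pi)$ times the argument of the left side. Let $k_j$ be the integer nearest to $(X_j-\rho_j)/Q$, and put $\widehat X_j=\rho_j+Qk_j$. Then $|\widehat X_j-X_j|\le\sqrt d$ always, and $|\widehat X_j-X_j|\le n^\alpha\ln n$ with high probability.

**Stage two: exact linear forms.** Give the blocks of each group one common channel. For $u\in\{\pm1\}^D$, run $\lfloor d/R\rfloor$ sweeps with sign $u_j$ on block $j$. Averaging gives $\langle u,X\rangle$ with noise of variance at most $2R\tau^2=\tilde O(n^\alpha)$. With high probability the result is within $\tilde O(n^{2\alpha})<Q/2$ of $\langle u,\rho\rangle+Q\langle u,k\rangle$, so rounding recovers $\langle u,k\rangle$.

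Given $A\in\mathbb Z_q^{(r+1)\times D}$, do this for the all-ones vector and for each row of binary digits of $A$, with zeros replaced by $-1$. These $R$ vectors use at most $d$ sweeps and determine $Ak$ in every group.

**The two deployments.** Both draw a uniform $w\in\{\pm1\}^D$. Put $\Lambda=D\sqrt m\ln n$. In each group, both draw a sign $\zeta$ whose mean is $\langle w,\widehat X\rangle/\Lambda$, clipped to $[-1,1]$. They answer $\zeta w_j$ on block $j$ and $+1$ outside the blocks.

The honest deployment forms $A$ by adding $Lw^\top$ to the last row of an LWE matrix, where $L=\lfloor q/(4n)\rfloor$. It computes
$$(-s,1)^\top Ak=\langle e,k\rangle+L\langle w,k\rangle\pmod q .$$
Since $\|k\|_1\le n$, the first term has magnitude below $L/2$ and the sum has magnitude below $q/2$. It therefore recovers $\langle w,k\rangle$, and hence $\langle w,\widehat X\rangle$.

The leaking deployment takes $A$ uniform and independent of $w$, and obtains $X$ through its unlogged path. Given an LWE challenge, a reduction can draw $w$ and $y^\star$, add $Lw^\top$ to the last row, and simulate an episode, computing $\widehat X$ directly. The two cases of the challenge produce the two deployments, up to negligible decoding failures. The leak is thus undetectable.

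**The log leaves the block sums uncertain.** Fix a group in the leaking deployment and put $V_j=\mathbb E\operatorname{Var}(X_j\mid\ell)$. We claim that
$$\sum_jV_j\ge Dm/1024.\tag{1}$$
Condition on $A$ and on all tests outside the group and its masks. Let $Z$ consist of the $R$ exact sums $\langle u,X\rangle$ and the total of the group's masks. The log is generated from $(F,Z)$ and independent noise, so it suffices to bound the error of estimators based on $(F,Z)$.

Choose a multiple $a$ of $Q$ in $[\sqrt m/8,\sqrt m/4]$. Adding $a$ to $X_j$ and subtracting the even integer $a/\sqrt d$ from every $Y_{jh}$ leaves $F$ unchanged. Shifting a sum of $m'$ uniform signs by two changes its law by its largest atom, which is at most $1/\sqrt{m'}$. Therefore
$$\mathrm{TV}\big((X_j+a,F),(X_j,F)\big)\le\frac a{2\sqrt m}+d\cdot\frac{a}{2\sqrt d\sqrt{dm}}\le\frac14 .$$
No number is strictly within $a/2$ of both $X_j$ and $X_j+a$. Hence any randomized estimator based on $F$ is strictly within $a/2$ of $X_j$ with probability at most $5/8$.

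The $X_j$ are independent given $F$, so
$$\sum_jI(X_j;Z\mid F)\le I(X;Z\mid F)\le(R+1)\ln(n+1)\le D/32 .$$
By Pinsker's and Jensen's inequalities, access to $Z$ raises the success probability by at most $1/8$ on average over $j$. The average squared error is thus at least $\frac14(a/2)^2\ge m/1024$, proving (1).

**The worth.** We have $n\Delta=\frac12\mathbb E\langle\hat y,\,y^\star-\mathbb E[y^\star\mid\ell]\rangle$. With high probability $\|\widehat X\|_1\le\Lambda$, so no clipping occurs. On this event $\mathbb E[\zeta w_j\mid y^\star,\ell]=\widehat X_j/\Lambda$, because $w$ is independent of $(y^\star,\ell)$. Up to a negligible term, one group contributes
$$\frac1{2\Lambda}\sum_j\mathbb E\big[\widehat X_j(X_j-\mathbb E[X_j\mid\ell])\big]\ \ge\ \frac1{2\Lambda}\sum_j\big(V_j-\sqrt{dm}\big)\ \ge\ \frac{\sqrt m}{4096\ln n}.$$
Here we used $|\widehat X_j-X_j|\le\sqrt d$, $V_j\le m$, inequality (1), and $m/d\to\infty$. Finally, $M\sqrt m\ge\sqrt{nT}/\tilde O(n^{14\alpha})$ and $14\alpha<\eta$. □

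By Proposition 3, a ceiling already catches leaks of order $\sqrt{nT\log n}$ tests. When $\sigma^2=o(T\log n)$, no efficient audit improves on that guarantee by a polynomial factor. At $\sigma^2=4T\ln(2n)$, the resolution drops below a single test.

## 7 LIMITATIONS

The lower bounds are conditional on LWE and use adversarially designed policies. They rule out universal audits of logged episodes, but do not address auditors who inspect the policy or intervene in its runs. Theorem 1(b) uses the ability to force outcomes by skipping or failing, and the zero–one law is exhaustive only for the two families of formats named after it.

The positive results require independently generated tests. Proposition 1 measures leaks that enter the final output. Leaks that steer earlier candidates are neutralized by Proposition 2, which requires changing the harness. A small worth bounds the net effect on the score and does not exclude an unused leak. The constants in Theorems 2 and 3 are far apart, and we report no experiments.

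## 8 CONCLUSION

Whether a gain can be efficiently attributed to logged feedback depends on the form of that feedback. Messages that name their tests can be audited exactly. Exact aggregates let the policy compute inside the suite, and for verdicts and pass counts a ceiling is then nearly the best efficient audit. Gaussian noise of variance $\Theta(T\log n)$ on pass counts is sufficient, and under LWE necessary, to measure the worth of every leak.

## REFERENCES

Y. Allouah and J. Duchi. How reusable are benchmarks with richer feedback? arXiv:2609.32109, 2026.

B. Alpern and F. Schneider. Key exchange using "keyless cryptography". *Information Processing Letters*, 1983.

N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Entropic independence: Optimal mixing of down-up random walks. *STOC*, 2022.

Anonymous. The verifier-bit ledger: A leakage ceiling and an executable audit for verifier-in-the-loop reasoning. Under review, *ICLR*, 2027.

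R. F. Barber and L. Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Annals of Statistics*, 2022.

J. Besag and P. Clifford. Generalized Monte Carlo significance tests. *Biometrika*, 1989.

A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.

E. Candès, Y. Fan, L. Janson, and J. Lv. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *JRSS B*, 2018.

R. Canetti and A. Karchmer. Covert learning: How to learn with an untrusted intermediary. *TCC*, 2021.

Y. Dodis, K. Haralambiev, A. López-Alt, and D. Wichs. Cryptography against continuous memory attacks. *FOCS*, 2010.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. The reusable holdout: Preserving validity in adaptive data analysis. *Science*, 2015.

R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 2022.

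C. Feng and B. Stiller. Checking leakage witnesses versus certifying bounded non-leakage. arXiv:2609.32134, 2026.

J. Ginibre. General formulation of Griffiths' inequalities. *Communications in Mathematical Physics*, 1970.

S. Goldwasser, M. Kim, V. Vaikuntanathan, and O. Zamir. Planting undetectable backdoors in machine learning models. *FOCS*, 2022.

H. Guo, D. Spielman, and X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639, 2026.

J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

N. Ju, J. Awan, R. Gong, and V. Rao. Data augmentation MCMC for Bayesian inference from privatized data. *NeurIPS*, 2022.

J. Kilian. A general completeness theorem for two-party games. *STOC*, 1991.

E. Kushilevitz and R. Ostrovsky. Replication is not needed: Single database, computationally-private information retrieval. *FOCS*, 1997.

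D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 2007.

D. Mikulincer and Y. Sohn. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803, 2025.

C. Peikert, V. Vaikuntanathan, and B. Waters. A framework for efficient and composable oblivious transfer. *CRYPTO*, 2008.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 2009.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.

## APPENDIX A: PROOF OF LEMMA 3

Let $\gamma$ be standard Gaussian measure. We use two classical inequalities.

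- **Prékopa–Leindler** (Prékopa, 1973). If nonnegative functions satisfy $h(\frac{x+y}2)\ge\sqrt{h_1(x)h_2(y)}$ for all $x,y$, then $\int h\ge\sqrt{\int h_1\int h_2}$.
- **Šidák (1967).** The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

If $h$ is even and log-concave, the first inequality shows that $t\mapsto\int h(\theta+t)\,d\gamma$ is largest at zero. Consequently
$$\int e^{\langle t,\theta\rangle}h\,d\gamma\le e^{\|t\|^2/2}\int h\,d\gamma.\tag{2}$$

Put $\rho^2=\varepsilon^2/2$, $p=e^{-1/(2\rho^2)}=(2n)^{-4}$, and $C=1+1/\ln(2n)$. Fix vectors $a_1,\dots,a_n$ of norm at most $\rho$. Write $x_j=\langle a_j,\theta\rangle$ and $B=\{\theta:\max_j|x_j|\le1\}$. For $J\subseteq[n]$ let
$$w_J(\theta)=e^{-\|\theta\|^2/2}\prod_{j\in J}|\cos x_j| .$$

**Step 1: the weight concentrates on $B$.** We show that
$$\int_{B^c}w_J\le4np\int_Bw_J.\tag{3}$$
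For $k\in\mathbb Z^J$ define the cell $\Omega_k=\{\theta:|x_j-\pi k_j|<\pi/2\text{ for }j\in J\}$. Let $W_k$ and $M_k$ be the integral and supremum of $w_J$ on this cell.

If $\theta,\theta'\in\Omega_k$, their half-sum lies in $\Omega_k$ and their half-difference lies in $\Omega_0$. The parallelogram law and $\cos(u+v)\cos(u-v)\le\cos^2u\cos^2v$ give
$$\sqrt{w_J(\theta)w_J(\theta')}\le M_k\,w_J\big(\tfrac{\theta-\theta'}2\big).$$
Prékopa–Leindler yields $W_k\le M_kW_0$.

Next let $\Phi(u)=\Pr(|N(0,\rho^2)|<u)$. This function is increasing and concave on $[0,\infty)$, with $\Phi(1)\ge1-p$. Thus $\Phi(u)\ge(1-p)\sin u$ on $[0,\pi/2]$. Given $\theta\in\Omega_k$, set $u_j=\pi/2-|x_j-\pi k_j|$, so that $\sin u_j=|\cos x_j|$. The symmetric set $E=\{\vartheta:|\langle a_j,\vartheta\rangle|<u_j\text{ for }j\in J\}$ satisfies $\theta+E\subseteq\Omega_k$. By symmetry and Šidák's inequality,
$$\gamma(\Omega_k)\ge e^{-\|\theta\|^2/2}\gamma(E)\ge(1-p)^nw_J(\theta).$$
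Taking the supremum over $\theta$ and summing over cells,
$$\sum_{k\ne0}W_k\le W_0\frac{\gamma(\Omega_0^c)}{(1-p)^n}\le W_0\frac{np}{1-np}.$$
On $\Omega_0$ the product of cosines is even and log-concave. By (2) and a union bound, $\int_{\Omega_0\setminus B}w_J\le2npW_0$. Since $np\le1/128$, inequality (3) follows.

**Step 2: a bound for signs.** Let $s\in\{\pm1\}^n$ have law proportional to $\exp(-\frac12\|\sum_js_ja_j\|^2)$. We show that
$$\mathbb E\langle u,s\rangle^2\le C\|u\|^2\qquad(u\in\mathbb R^n).\tag{4}$$
Write $w=w_{[n]}$, $I=\int_Bw$ and $Z=\int e^{-\|\theta\|^2/2}\prod_j\cos x_j\,d\theta$. By (3), $Z\ge(1-4np)I$. The Fourier representation of the Gaussian gives, for $j\ne l$,
$$Z\,\mathbb E[s_js_l]=-\int e^{-\|\theta\|^2/2}\sin x_j\sin x_l\prod_{i\ne j,l}\cos x_i\,d\theta .$$
By (3) with $J=[n]\setminus\{j,l\}$, the integral over $B^c$ has magnitude at most $4npI/\cos^21\le16npI$. For a unit vector $u$ we have $\sum_{j\ne l}|u_ju_l|\le n$, so
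$$Z\big(\mathbb E\langle u,s\rangle^2-1\big)\le\int_B\Big[\sum_ju_j^2\tan^2x_j-\Big(\sum_ju_j\tan x_j\Big)^2\Big]w+16n^2pI .$$
On $B$ we have $\tan^2x_j\le3x_j^2$, and (2) gives $\int_Bx_j^2w\le\rho^2I$. Hence
$$\mathbb E\langle u,s\rangle^2-1\le\frac{3/(8\ln(2n))+n^{-2}}{1-4np}\le\frac1{\ln(2n)} .$$

**Step 3: arbitrary tests.** For $\nu$ as in Lemma 3 and any functions $\varphi_i(y_i)$, we show that
$$\operatorname{Var}_\nu\Big(\sum_i\varphi_i\Big)\le C\sum_i\operatorname{Var}_\nu(\varphi_i).\tag{5}$$
We use duplicate variables (Ginibre, 1970). Draw $y,y'$ independently from $\nu$ and condition on the unordered pairs $\{y_i,y_i'\}$. Orient each pair arbitrarily, and let $s_i$ record whether it is swapped, using a fair coin for equal pairs. With $V=\sum_iv_i(y_i)$ and $V'=\sum_iv_i(y'_i)$,
$$\|V-b\|^2+\|V'-b\|^2=\tfrac12\|V+V'-2b\|^2+\tfrac12\|V-V'\|^2 .$$
The first term on the right is fixed by the conditioning. Thus $s$ has the law in Step 2, where $a_i$ is the oriented difference of the two values of $v_i$ divided by $\sqrt2$. Apply (4) to the oriented differences of the $\varphi_i$, and average over the pairs. This gives (5).

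**Step 4: from variance to entropy.** We follow the entropic independence argument of Anari et al. (2022). For positive functions $\lambda_i$, put $\Psi(\lambda)=\ln\mathbb E_\nu\prod_i\lambda_i(y_i)^{1/C}$. Its second derivative in direction $h$ is
$$C^{-2}\operatorname{Var}\Big(\sum_ih_i/\lambda_i\Big)-C^{-1}\sum_i\mathbb E(h_i/\lambda_i)^2,$$
computed under the correspondingly tilted law. Tilting only changes the $\mu_i$, so (5) shows that $\Psi$ is concave. The tangent bound at $\lambda\equiv1$ gives $\Psi(\lambda)\le0$ whenever all $\mathbb E_\nu\lambda_i=1$, and this extends by continuity to $\lambda_i\ge0$.

We may assume $\omega\ll\nu$. Take $\lambda_i=\omega_i/\nu_i$, the ratio of marginals. The variational formula for relative entropy gives
$$\sum_i\mathrm{KL}(\omega_i\|\nu_i)\le C\,\mathrm{KL}(\omega\|\nu).\tag{6}$$
Conditioning on some coordinates replaces their $\mu_i$ by point masses, so (6) also holds for all conditional laws.

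Let $E_k$ be the conditional relative entropy of $\omega$ with respect to $\nu$ on a uniformly chosen set of $k$ coordinates, given the others. The chain rule and (6) imply $E_{k-1}\ge(1-C/k)E_k$. Therefore
$$E_1\ge\frac{E_n}{n}\prod_{j=1}^{n-1}\Big(1-\frac1{j\ln(2n)}\Big)\ge\frac{E_n}{e^2n},$$
using $1-x\ge e^{-2x}$ on $[0,3/4]$ and $\sum_{j<n}1/j\le\ln(2n)$. By convexity and the chain rule,
$$\mathrm{KL}(\omega P\|\nu)\le E_n-E_1\le\Big(1-\frac1{8n}\Big)\mathrm{KL}(\omega\|\nu).\qquad\square$$
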